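\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.5cm]{geometry}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\RSS}{RSS}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\bm\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The Price of Unknown Correlation in\\ Smoothing Parameter Selection for Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A mean function, observed on an equidistant grid in stationary noise with unknown auto-covariances, is estimated by an unweighted smoothing spline of fixed order $q$. We determine how close a data-driven smoothing parameter can asymptotically come to the best one. The noise has a Gaussian-type fourth moment bound, its spectral measure obeys power bounds near frequency zero, and its scaling limits lie in a given family $\T$. The mean is arbitrary, as long as the optimal risk is neither almost parametric nor almost of constant order. The infimum of the attainable ratios of loss to optimal risk is shown to be the value of a deterministic game defined by $\T$. This value is one if and only if no two distinct members of $\T$ differ by a measure of finite total variation. In particular, it is one for regularly varying spectral densities and for arbitrary superpositions of fractional noises, with memory parameters in a compact subset of $(-1/2,1/2)$. A bound $K$ on the condition number alone costs a factor of order $K^{4q/(4q+1)}$. The ratio one itself is never attained over the whole model. In the lower bounds, mean and noise may depend on the sample size.
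\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{eq:model}
\begin{aligned}
&Y_i=f(t_i)+\epsilon_i,\qquad t_i=i/n,\qquad \EE(\epsilon_i)=0,\qquad i=1,\ldots,n,\\
&\operatorname{cov}(\epsilon_i,\epsilon_j)=\int_{[0,\pi]}\cos\{(i-j)\omega\}\,F(d\omega),
\end{aligned}
\end{equation}
where both the mean $f$ and the spectral measure $F$ are unknown. A nonparametric estimator of $f$ needs a smoothing parameter, whose best value depends on $F$. For independent errors, Mallows' criterion and generalised cross-validation are asymptotically as good as the best value \cite{Li}. Under correlation they break down, because a slow fluctuation of the data can be attributed to either term of \eqref{eq:model}; see \cite{Hart} and the review \cite{OWY}.

One group of remedies assumes a parametric model for $F$, as in \cite{Wang}. A second group modifies the selection criterion: one leaves out blocks of observations \cite{CM,HLP}, plugs in estimated covariances or spectra \cite{Altman,Chiu,HGK}, or uses kernels that vanish at the origin \cite{DB}. Long memory is treated in semiparametric models in \cite{BF,HLS}. Oracle inequalities for short, long and negative memory are proved in \cite{CDM}, with penalties that depend on the covariance.

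Krivobokova, Serra, Rosales and Klockmann \cite{KSRK} set the goal of a procedure that is both nonparametric and fully automatic. They estimate the mean and a smooth spectral density jointly by empirical Bayes, and leave the asymptotic theory open. For a known mean, the covariance part is analysed in \cite{KK}.

These works concern particular procedures under sufficient conditions. We ask what must be known about the noise for automatic smoothing to be possible at all, and what is lost otherwise. We describe knowledge about the noise by the family $\T$ of shapes that $F$ may take when a neighbourhood of frequency zero is magnified. No rate of convergence to these shapes is assumed. On this scale the noise has infinite total energy, while a mean adds finite energy to the spectrum. Under the regularity conditions of Section~\ref{sec:limits} we prove the following for a spline of fixed order.
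\begin{itemize}
\item The infimum of the attainable ratios of loss to optimal risk equals the value $\Pi(\T)$ of a deterministic game (Theorem~\ref{thm:main}).
\item $\Pi(\T)$ is finite, and it equals one exactly when no finite change of energy turns one member of $\T$ into another (Theorem~\ref{thm:rigid}).
\item Even then, the ratio one can only be approached (Theorem~\ref{thm:exact}).
\end{itemize}
The size of the noise model is not what decides the matter. The infinite-dimensional family of superpositions of fractional noises has price one. A three-parameter family of limits of ARMA$(1,1)$ processes does not.

Several ideas have precedents. Specifying a model only through weak limits, and exploiting the absence of a rate by a diagonal argument, follows M\"uller \cite{M07,M11}. Our scaling limits are tangent measures in the sense of \cite{Preiss}. Minimax ratios of mean squared errors appear in \cite{EM}. Reading a penalty off the residuals of undersmoothed fits is the idea of the slope heuristics \cite{BM}. In inverse problems, rules that ignore the noise level fail in the worst case \cite{Bak}, but can be rate optimal on average \cite{BR}. We know of no earlier necessary and sufficient condition, or exact price, for smoothing parameter selection in \eqref{eq:model}.

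Section~\ref{sec:est} contains the main results and the selection rule. Section~\ref{sec:ex} treats examples and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Construction of the Estimators}\label{sec:est}

Write $\bm Y$, $\bm f$ and $\eps$ for the vectors in \eqref{eq:model}, $\bm\Sigma$ for the covariance matrix, and $\|\bm x\|_n^2=n^{-1}\sum_ix_i^2$. Fix $q\in\mathbb N$. For $k>0$, let $\bm S_k\bm Y$ be the fitted values of the minimiser of
\[
\frac1n\sum_{i=1}^n\{Y_i-g(t_i)\}^2+k^{-2q}\int_0^1\{g^{(q)}(t)\}^2dt .
\]
The usual smoothing parameter is $\lambda=k^{-2q}$. In the orthonormal Demmler-Reinsch basis $\bm\Phi$,
\[
\bm S_k=\bm\Phi\diag\{s(\kappa_j/k)\}\bm\Phi^T,\qquad s(x)=\frac1{1+x^{2q}},
\]
with frequencies $0=\kappa_1=\dots=\kappa_q<\kappa_{q+1}\le\dots\le\kappa_n$. Define
\[
p_n(k)=\frac{\tr(\bm S_k\bm\Sigma)}n,\qquad v_n(k)=\frac{\tr(\bm S_k^2\bm\Sigma)}n,\qquad b_n(k)=\|\bm f-\bm S_k\bm f\|_n^2 .
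\]
The loss $\ell_n(k)=\|\bm S_k\bm Y-\bm f\|_n^2$ has expectation $r_n(k)=v_n(k)+b_n(k)$, and the optimal risk is $m_n=\inf_{k>0}r_n(k)$. The residual sum of squares $\RSS(k)=\|\bm Y-\bm S_k\bm Y\|_n^2$ has expectation $r_n(k)-2p_n(k)+\var(\epsilon_1)$. So the data reveal $r_n-2p_n$ up to a constant, and the difficulty is that $p_n$ is unknown. A \emph{selector} is a sequence of measurable maps $\bm Y\mapsto\hat k\in(0,\infty)$.

\subsection{Scaling Limits of the Noise}\label{sec:limits}

Both $f$ and the noise may depend on $n$, which we mostly suppress. Let $V(x)=F[0,x]$. We assume that there are constants $C$ and $\alpha\in(0,1]$, independent of $n$ and not known to the selector, such that
\begin{itemize}
\item[(A1)] $\var(\eps^T\bm A\eps)\le C\tr\{(\bm A\bm\Sigma)^2\}$ for all symmetric $\bm A$;
\item[(A2)] $F(I)\le C\{(|I|/x)^\alpha+x^\alpha\}V(x)$ for all closed intervals $I\subset[0,x]$, $0<x\le\pi$;
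\item[(A3)] $0<V(x)\le C(x/y)^{2-\alpha}V(y)$ for $0<y\le x\le\pi$.
\end{itemize}
Condition (A1) holds for Gaussian noise, and for linear processes with i.i.d.\ innovations of bounded kurtosis. For a fixed process, (A2) and (A3) restrict $F$ only in an arbitrarily small neighbourhood of zero. Seasonal poles and spectral lines elsewhere are allowed.

A \emph{scaling limit} of the noise is a vague limit on $[0,\infty)$, along a subsequence, of the measures $B\mapsto F(h_nB)/V(h_n)$ for some $h_n\to0$. A fixed spectral density that is continuous and positive at zero has Lebesgue measure as its only scaling limit. Fractional noise with memory parameter $d$ gives a multiple of $x^{-2d}dx$.

A \emph{limit family} is a non-empty set $\T$ of non-zero Radon measures on $[0,\infty)$ with three properties. It is invariant under dilations and positive multiples. The set $\T\cup\{0\}$ is vaguely closed. Finally, for some constants $C$ and $\alpha\in(0,1]$, every $\mu\in\T$ satisfies
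\begin{equation}\label{eq:T}
\mu(I)\le C(|I|/x)^\alpha\mu[0,x],\qquad \mu[0,x]\le C(x/y)^{2-\alpha}\mu[0,y]
\end{equation}
for closed intervals $I\subset[0,x]$ and $0<y\le x$. Such measures have no atoms and infinite total mass. We write $\N(\T)$ for the set of noise sequences that satisfy (A1)--(A3) and have all their scaling limits in $\T$.

Let $L_n=\exp(\sqrt{\log n})$ and $J_n=[L_n,n/L_n]$. For a given noise, the means are \emph{admissible} if
\begin{equation}\label{eq:adm}
V(L_n/n)=o(m_n)\qquad\text{and}\qquad m_n=o\{V(1/L_n)\}.
\end{equation}
For white noise of unit variance this reads $L_n/n\ll m_n\ll1/L_n$, a slightly stronger form of the condition $nm_n\to\infty$ in \cite{Li}. If the noise variance is bounded away from zero and infinity, then \eqref{eq:adm} holds for every fixed H\"older continuous $f$ that is not a polynomial of degree below $q$; see \ref{app:key}.

For measures $\mu,\nu$ on $[0,\infty)$ and $u>0$, put
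\[
p_\mu(u)=\int s(x/u)\,\mu(dx),\quad v_\mu(u)=\int s(x/u)^2\mu(dx),\quad b_\nu(u)=\int\{1-s(x/u)\}^2\nu(dx).
\]
The next lemma links the spline to these curves. It needs no smoothness of $F$ and no diagonalisation of $\bm\Sigma$.

\begin{lemma}\label{lem:key}
Let the noise belong to $\N(\T)$.
\begin{itemize}
\item[(i)] If $k_n\in J_n$ and $\mu$ is the scaling limit along $h_n=k_n/n$, then $p_n(uk_n)/V(h_n)\to p_\mu(u)$ and $v_n(uk_n)/V(h_n)\to v_\mu(u)$, locally uniformly in $u>0$. Uniformly in $k\in J_n$, we have $p_n(k)\asymp v_n(k)\asymp V(k/n)$.
\item[(ii)] For admissible means, $\sup_{k\le n/L_n}|\ell_n(k)/r_n(k)-1|\to0$ and $\inf_{k\ge n/L_n}\ell_n(k)/m_n\to\infty$ in probability.
\item[(iii)] For admissible means, there are random variables $Z_n$ such that, uniformly in $k\in J_n$,
\[
\RSS(k)=Z_n+r_n(k)-2p_n(k)+o_P\{r_n(k)\}.
\]
\end{itemize}
\end{lemma}

\subsection{The Limit Game}

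An \emph{explanation} is a pair $(\mu,\nu)$, where $\mu\in\T$ and $\nu$ is a finite, non-zero measure without atoms. Here $\mu$ stands for the spectrum of the noise and $\nu$ for that of the mean. Only $\mu+\nu$ is observed, so one value of $u$ has to serve all explanations with the same sum. This leads to
\begin{equation}\label{eq:Pi}
\Pi(\T)=\sup\ \inf_{u>0}\ \max_{1\le i\le N}\ \frac{v_{\mu_i}(u)+b_{\nu_i}(u)}{\inf_{u'>0}\{v_{\mu_i}(u')+b_{\nu_i}(u')\}},
\end{equation}
with the supremum over all $N$ and all explanations with $\mu_1+\nu_1=\dots=\mu_N+\nu_N$.

\begin{theorem}\label{thm:main}
Let $\T$ be a limit family and $\eta>0$.
\begin{itemize}
\item[(i)] There is a selector, depending only on $q$, $\T$ and $\eta$, such that for every noise in $\N(\T)$ and all admissible means
\[
\PP\big[\ell_n(\hat k)>\{\Pi(\T)+\eta\}m_n\big]\to0 .
\]
\item[(ii)] For every selector there are a Gaussian noise sequence in $\N(\T)$ and admissible means $f_n$ such that
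\[
\limsup_{n\to\infty}\PP\big[\ell_n(\hat k)>\{\Pi(\T)-\eta\}m_n\big]>0 .
\]
The noise variance tends to one, and $f_n\to0$ in every Sobolev norm.
\end{itemize}
\end{theorem}

Call $\T$ \emph{rigid} if $|\mu-\mu'|[0,\infty)=\infty$ for all distinct $\mu,\mu'\in\T$.

\begin{theorem}\label{thm:rigid}
For every limit family, $1\le\Pi(\T)<\infty$. Moreover, $\Pi(\T)=1$ if and only if $\T$ is rigid.
\end{theorem}

Rigidity is therefore necessary and sufficient for automatic selection with an arbitrarily small loss of efficiency, and the condition is the same for every $q$. In the rigid case one cannot take $\eta=0$.

\begin{theorem}\label{thm:exact}
For every limit family $\T$ there is a Gaussian noise sequence in $\N(\T)$, with spectral measures $F_n$, that has the following property. Suppose that a selector satisfies $\ell_n(\hat k)/m_n\to1$ in probability under this noise for all admissible means. Then $\ell_n(\hat k)/m_n\to\infty$ in probability for some admissible means under another Gaussian noise in $\N(\T)$, whose spectral measures lie between $F_n$ and $3F_n$. If $\T$ contains Lebesgue measure, the first noise can be taken to be white.
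\end{theorem}

\subsection{The Selection Rule}\label{sec:rule}

The selector of Theorem~\ref{thm:main} considers all ways of splitting the data into mean and noise that agree with $\T$. A \emph{candidate} is a list of non-negative numbers $\sigma_j^2,\theta_j^2$, $j=1,\ldots,n$. Its curves are
\[
p(k)=\sum_js(\kappa_j/k)\sigma_j^2,\quad v(k)=\sum_js(\kappa_j/k)^2\sigma_j^2,\quad b(k)=\sum_j\{1-s(\kappa_j/k)\}^2\theta_j^2 ,
\]
and we set $r=v+b$ and $m=\inf r$. The true candidate has $\sigma_j^2=(\bm\Phi^T\bm\Sigma\bm\Phi)_{jj}/n$ and $\theta_j^2=(\bm\Phi^T\bm f)_j^2/n$. For $\delta\in(0,1)$, a candidate is \emph{$\delta$-plausible} if
\begin{itemize}
\item[(P1)] $0<v(L_n)\le\delta m$ and $m\le\delta v(n/L_n)$;
\item[(P2)] for each $k\in J_n$ there is $\mu\in\T$ such that, for $\delta\le u\le1/\delta$,
\[
|p(uk)/v(k)-p_\mu(u)|+|v(uk)/v(k)-v_\mu(u)|\le\delta;
\]
\item[(P3)] for some constant $c$, $|\RSS-r+2p-c|\le\delta r$ on $J_n$.
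\end{itemize}

\begin{lemma}\label{lem:rule}
For every $\eta>0$ there is $\delta=\delta(q,\T,\eta)>0$ with the following property. For all $n>L_n^2$ and all $\bm Y$, some rational $k\in J_n$ satisfies $r(k)\le\{\Pi(\T)+\eta/2\}m$ for every $\delta$-plausible candidate.
\end{lemma}

We let $\hat k$ be the first rational in $J_n$, in a fixed enumeration, that satisfies this inequality for all $\delta$-plausible candidates with rational entries. The restriction to rationals makes $\hat k$ measurable. The rule uses the data only through the curve $\RSS$.

\section{Examples}\label{sec:ex}

\paragraph{Regular variation.}
Fix $a_0\in(0,1]$ and let $\T_{\rm pow}$ consist of the measures $cx^{a-1}dx$ with $c>0$ and $a_0\le a\le2-a_0$. This family is rigid. Consider a fixed noise that satisfies (A1) and whose spectral measure has, near zero, a density $\omega^{-2d}g(\omega)$, with $g$ slowly varying and $|d|\le(1-a_0)/2$. By Potter's bounds and Karamata's theorem \cite[Section 1.5]{BGT}, it belongs to $\N(\T_{\rm pow})$. No second-order condition on $g$ is needed.

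For this family there is an explicit rule. Fix $U\ge2$ and let $D(k)=\RSS(k)-\RSS(2k)$.
\begin{enumerate}
\item Let $\hat a=\hat a(k)$ be the point of $[a_0,2-a_0]$ closest to $\log_2\{D(2Uk)/D(Uk)\}$, with $0/0=1$.
\item Estimate $p_n(k)$ by
\[
\hat p(k)=\frac{U^{-\hat a}D(Uk)}{(2^{\hat a}-1)\{1+\hat a/(2q)\}} .
\]
\item Let $\hat k$ minimise $\RSS(k)+2\hat p(k)$ over $L_n\le k\le n/(4UL_n)$.
\end{enumerate}

\begin{proposition}\label{prop:pow}
There is $C=C(q,a_0)$ such that, for every $U\ge C$, every noise in $\N(\T_{\rm pow})$ and all admissible means,
\[
\PP\{\ell_n(\hat k)>(1+CU^{-a_0}\log U)m_n\}\to0 .
\]
\end{proposition}

The constant $U$ sets the asymptotic accuracy. It does not have to be matched to the smoothness of $f$ or to the function $g$.

\paragraph{Superpositions of fractional noises.}
Fix $0\le d_0<1/2$. Let $\T_{\rm mix}$ consist of the measures with densities $\int x^{-2d}\,H(\mathrm{d}d)$, where $H$ is a finite non-zero measure on $[-d_0,d_0]$. This is a limit family, because \eqref{eq:T} is preserved under mixtures and $\mu[0,1]$ is comparable to the mass of $H$. The class $\N(\T_{\rm mix})$ contains all Gaussian noises with spectral densities $\int\{2\sin(\omega/2)\}^{-2d}H_n(\mathrm{d}d)$, for arbitrary such $H_n$. One example is white noise plus a weak long memory component that dominates it only at the frequencies occupied by the mean.

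\begin{proposition}\label{prop:mix}
$\T_{\rm mix}$ is rigid, so that $\Pi(\T_{\rm mix})=1$.
\end{proposition}

\paragraph{Nearly cancelling roots.}
White noise plus a weak AR$(1)$ process with a root close to one is an ARMA$(1,1)$ process. Such noises have scaling limits with densities
\[
c\{1+c'x_0^2/(x_0^2+x^2)\},\qquad c>0,\quad 0\le c'\le1,\quad x_0>0 .
\]
These form a limit family. The second term is integrable, so the family is not rigid and its price exceeds one.

\paragraph{Bounded condition number.}
Let $\T_K$ consist of the non-zero measures with a density whose essential supremum is at most $K$ times its essential infimum. The eigenvalue assumption of \cite{KSRK}, without the smoothness assumption made there, leads to this family. It is not rigid for any $K>1$.

\begin{proposition}\label{prop:K}
$\Pi(\T_K)\asymp K^{4q/(4q+1)}$ for $K\ge1$, with constants depending only on $q$.
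\end{proposition}

\section{Conclusions}\label{sec:concl}

Under (A1)--(A3) and \eqref{eq:adm}, the asymptotic cost of unknown correlation in choosing a smoothing parameter is determined by the possible scaling limits of the noise. The cost can be made arbitrarily small exactly when each limit is determined by its high-frequency tail, even after a perturbation of finite energy.

Our benchmark is the best unweighted spline of a fixed order. We have not analysed the weighted spline, the choice of $q$ or the credible sets of \cite{KSRK}. The upper bounds include fixed means and fixed noise processes, whereas the lower bounds use sequences that depend on $n$. The general rule of Section~\ref{sec:rule} is not designed for computation, and a fast rule for $\T_{\rm mix}$ remains to be found.

\appendix
\section{Auxiliary Results}

The constants $c$ and $C$ may change from line to line, and $\Pi=\Pi(\T)$. One observation is used repeatedly. Let $v$ be continuous and strictly increasing, and let $b\ge0$ be continuous and non-increasing. Then
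\begin{equation}\label{eq:scale}
v(z)=\inf(v+b)\quad\text{implies}\quad b(z)\le v(z),
\end{equation}
provided that $v\ge0$. Indeed, a minimising sequence for $v+b$ has no limit point beyond $z$.

\subsection{Traces of the Smoother Matrix}

Let $\Lambda(k)=n^{-1}\|\bm S_k^{1/2}\bm\Sigma\bm S_k^{1/2}\|$, in operator norm, and let $F_h(d\omega)=F(d\omega)/(1+\omega^2/h^2)$.

\begin{lemma}\label{lem:trace}
Let $F$ be any finite measure on $[0,\pi]$, possibly depending on $n\ge2q$.
\begin{itemize}
\item[(i)] For $1\le k\le n$ and $h=k/n$, with $C=C(q)$,
\[
\Lambda(k)\le C\Big\{\sup_{|I|\le1/n}F_h(I)+k^{-1}F_h[0,\pi]\Big\},\qquad p_n(k)\le CF_h[0,\pi].
\]
\item[(ii)] Let $k_n\to\infty$, $h_n=k_n/n\to0$ and $c_n>0$. Suppose that $(1+x^2)^{-1}F(h_n\,dx)/c_n$ converges weakly to a finite measure $(1+x^2)^{-1}\mu(dx)$ without atoms. Then $p_n(uk_n)/c_n\to p_\mu(u)$ and $v_n(uk_n)/c_n\to v_\mu(u)$, locally uniformly in $u>0$.
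\end{itemize}
\end{lemma}

\begin{proof}
Let $g$ be the natural spline that interpolates $\bm x\in\mathbb R^n$. Then $\bm x^T\bm S_k^{-1}\bm x=\|\bm x\|^2+nk^{-2q}\|g^{(q)}\|_2^2$, where $\|\cdot\|_2$ is the norm of $L^2[0,1]$. We use the standard inequalities
\[
k^{-2}\|g'\|_2^2\le C(\|g\|_2^2+k^{-2q}\|g^{(q)}\|_2^2),\qquad \|g\|_2^2\le C(\|\bm x\|_n^2+n^{-2q}\|g^{(q)}\|_2^2).
\]
The first is Sobolev interpolation. The second follows from polynomial interpolation on blocks of $q$ design points. The vector $\Delta\bm x$ of first differences satisfies $\|\Delta\bm x\|^2\le\|g'\|_2^2/n$. Hence
\[
Q:=\|\bm x\|^2+h^{-2}\|\Delta\bm x\|^2\le C\bm x^T\bm S_k^{-1}\bm x .
\]
Also $\max_ix_i^2\le\|\bm x\|^2/n+2\|\bm x\|\|\Delta\bm x\|\le2hQ$. With $\hat x(\omega)=\sum_jx_je^{\mathrm ij\omega}$, summation by parts gives
\[
(1+\omega^2/h^2)|\hat x(\omega)|^2\le C\{|\hat x(\omega)|^2+h^{-2}|\widehat{\Delta x}(\omega)|^2+Q/h\}.
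\]
For any finite measure $G$ on $[0,\pi]$ we have the large sieve inequality
\begin{equation}\label{eq:sieve}
\int|\hat x|^2dG\le Cn\|\bm x\|^2\sup_{|I|\le1/n}G(I).
\end{equation}
It follows by summing $\sup_I|\hat x|^2\le|I|^{-1}\int_I|\hat x|^2+2\int_I|\hat x\hat x'|$ over a partition into intervals of length about $1/n$. Applying \eqref{eq:sieve} to $\bm x$ and $\Delta\bm x$, with $G=F_h$, yields
\[
\bm x^T\bm\Sigma\bm x=\int|\hat x|^2dF\le CQ\Big\{n\sup_{|I|\le1/n}F_h(I)+h^{-1}F_h[0,\pi]\Big\}.
\]
This proves the bound for $\Lambda(k)$.

We next compare with splines on the real line. For $\tilde x\in\ell^2(\mathbb Z)$, the minimum of $n\int_{\mathbb R}(g^{(q)})^2$ subject to $g(j/n)=\tilde x_j$, $j\in\mathbb Z$, is the quadratic form with Fourier multiplier $n^{2q}w(\omega)$, where
\[
w(\omega)=\Big\{\sum_{l\in\mathbb Z}(\omega+2\pi l)^{-2q}\Big\}^{-1}.
\]
This classical fact \cite{Schoenberg} follows from Poisson summation and the Cauchy-Schwarz inequality. Let $\bm T$ be the $n\times n$ Toeplitz matrix with symbol $\psi=1/(1+h^{-2q}w)$. By the Schur complement formula,
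\[
\bm x^T\bm T^{-1}\bm x=\min\Big\{\sum_{j\in\mathbb Z}g(j/n)^2+nk^{-2q}\int_{\mathbb R}(g^{(q)})^2:\ g(t_i)=x_i,\ 1\le i\le n\Big\}\ge\bm x^T\bm S_k^{-1}\bm x .
\]
Equality holds if the natural spline and its first $q-1$ derivatives vanish at $t_1$ and $t_n$, since it can then be extended by zero. These are $2q$ linear conditions on $\bm x$. So $\bm S_k-\bm T$ has rank at most $2q$, and $0\le\bm S_k-\bm T\le\bm S_k$. Moreover $n^{-1}\tr(\bm T\bm\Sigma)=\int\bar\psi\,dF$, where $\bar\psi$ is the Fej\'er mean of $\psi$ of order $n$. Therefore
\begin{equation}\label{eq:fejer}
0\le p_n(k)-\int\bar\psi\,dF\le2q\Lambda(k).
\end{equation}

On $[-\pi,\pi]$ we have $w(\omega)\asymp\omega^{2q}$, so $\psi(\omega)\le C/(1+\omega^2/h^2)$. The same bound holds for $\bar\psi$. This is clear for $\omega\le h$. For $\omega>h$, the values of $\psi$ outside $[-\omega/2,\omega/2]$ contribute at most $Ch^2/\omega^2$. Those inside contribute at most $C(n\omega^2)^{-1}\int\psi\le Ch^2/\omega^2$. This completes (i).

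For (ii), take $k=uk_n$. Since the limit has no atoms, (i) gives $\Lambda(k)=o(c_n)$. Since $w(\omega)\sim\omega^{2q}$ at zero and $1/n=o(h_n)$, we have $\bar\psi(h_nx)\to s(x/u)$ locally uniformly in $x$. Also $(1+x^2)\bar\psi(h_nx)$ is bounded. So \eqref{eq:fejer} gives the limit of $p_n$. As functions of $\lambda=u^{-2q}$, the curves $p$ are convex and satisfy $v=\partial_\lambda(\lambda p)$. Convergence of convex functions to a differentiable limit implies convergence of their derivatives, which gives the limit of $v_n$. Monotonicity in $u$ gives local uniformity.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Summing (A3) over dyadic intervals gives $F_h[0,\pi]\le CV(h)$ and $F_h(Ah,\pi]\le CA^{-\alpha}V(h)$ for $A\ge1$. So every sequence $k_n\in J_n$ has a subsequence with a scaling limit $\mu\in\T$, and Lemma~\ref{lem:trace}(ii) applies with $c_n=V(h_n)$. As $\mu[0,1]=1$, we have $v_\mu(1)\ge1/4$. This proves (i).

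Let $k\in J_n$ and $|I|\le1/n$, and let $x$ be the larger of $h=k/n$ and the right end of $I$. By (A2) and (A3),
\[
F_h(I)\le C(h/x)^2\{(nx)^{-\alpha}+x^\alpha\}(x/h)^{2-\alpha}V(h)\le C(k^{-\alpha}+h^\alpha)V(h).
\]
Thus $\Lambda(k)\le CL_n^{-\alpha}v_n(k)$ on $J_n$. Together with (A1) this gives, for $j=1,2$ and any fixed vector $\bm x$,
\begin{equation}\label{eq:var}
\begin{aligned}
\var(\eps^T\bm S_k^j\eps/n)&\le C\Lambda(k)p_n(k)\le CL_n^{-\alpha}v_n(k)^2,\\
\var(\eps^T\bm S_k\bm x/n)&\le\Lambda(k)\|\bm x\|_n^2\le CL_n^{-\alpha}v_n(k)\|\bm x\|_n^2 .
\end{aligned}
\end{equation}

By \eqref{eq:adm} and (i), for large $n$ there is $z\in J_n$ with $v_n(z)=m_n$. By \eqref{eq:scale}, $b_n(z)\le m_n$. Put $Z_n=\|\eps\|_n^2+2\eps^T(\bm I-\bm S_z)^2\bm f/n$. Then
\begin{align*}
\ell_n(k)&=b_n(k)+\eps^T\bm S_k^2\eps/n-2\eps^T\bm S_k(\bm I-\bm S_k)\bm f/n,\\
\RSS(k)-Z_n&=b_n(k)-\eps^T(2\bm S_k-\bm S_k^2)\eps/n+2\eps^T(\bm S_z-\bm S_k)(2\bm I-\bm S_k-\bm S_z)\bm f/n .
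\end{align*}
The vector multiplying $\eps^T$ in the last term has the form $\bm S_{\max(k,z)}\bm x$, with $\|\bm x\|_n\le b_n(k)^{1/2}+b_n(z)^{1/2}\le2r_n(k)^{1/2}$. Also $v_n\{\max(k,z)\}\le r_n(k)$. By \eqref{eq:var}, each random term in the two displays has variance at most $CL_n^{-\alpha}r_n(k)^2$.

Take a geometric grid of $J_n$ that contains both end points and has logarithmic mesh of order $1/\log n$. It has $O(\log^2n)$ points. By Chebyshev's inequality, each random term is within $o_P\{r_n(k)\}$ of its mean, uniformly on the grid. If $k\in J_n$ and $k'$ is an adjacent grid point, then
\[
|s(x/k)-s(x/k')|\le\frac C{\log n}\min\{s(x/k'),1-s(x/k')\}.
\]
Hence $r_n$ and $p_n$ change by a factor $1+o(1)$ between $k$ and $k'$, and $\|(\bm S_k-\bm S_{k'})\bm Y\|_n^2=o_P\{r_n(k)\}$ uniformly. Since $\RSS$ is monotone, this proves (iii), and it proves the first part of (ii) on $J_n$.

For $k<L_n$ we have $v_n(k)=o(m_n)$ and $\|\bm S_k\eps\|_n^2\le\|\bm S_{L_n}\eps\|_n^2=o_P(m_n)$. For $k\ge n/L_n$ we have $\ell_n(k)^{1/2}\ge\|\bm S_{n/L_n}\eps\|_n-m_n^{1/2}$, and $\|\bm S_{n/L_n}\eps\|_n^2/m_n\to\infty$ in probability. This completes (ii). \qed

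\medskip
We also verify the claim after \eqref{eq:adm}. By (A2),
\begin{equation}\label{eq:rev}
V(y_n)=o\{V(x_n)\}\quad\text{if }x_n\to0\text{ and }y_n/x_n\to0 .
\end{equation}
If the variance is bounded away from zero and infinity, then (A2) and (A3) give $ch^2\le V(h)\le Ch^{\alpha/2}$. For $f$ with H\"older exponent $\beta\le1$, comparison with a mollified version of $f$ gives $b_n(k)\le Ck^{-2\beta}$. So $m_n\le r_n(\sqrt n)=O(n^{-c})=o(L_n^{-2})$. Next, Taylor's formula shows that $\kappa_{q+1}\ge1$. If $f$ is not a polynomial of degree below $q$, it follows that $b_n(k)\ge ck^{-4q}$ for $k\ge1$ and large $n$. Then $m_n\ge\min\{b_n(L_n^2),v_n(L_n^2)\}\gg V(L_n/n)$, by \eqref{eq:rev}.

\subsection{Proof of Theorem~\ref{thm:rigid}}

For an explanation, $r=v_\mu+b_\nu$ extends continuously to $[0,\infty]$, with $r(0)=\nu[0,\infty)$ and $r(\infty)=\infty$. Clearly $\Pi\ge1$.

\emph{Finiteness.} Take explanations $(\mu_i,\nu_i)$ with a common sum. Let $m_i=\min r_i$, define $z_i$ by $v_{\mu_i}(z_i)=m_i$, and suppose that $z_1$ is the smallest. By \eqref{eq:scale}, $b_{\nu_i}(z_i)\le m_i$, and so $\nu_i(z_i,\infty)\le4m_i$. Using $\nu_i\le\mu_1+\nu_1$ on $[0,z_i]$ and $\mu_1\le\mu_i+\nu_i$ on $(z_i,\infty)$, we get
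\[
b_{\nu_i}(z_1)\le b_{\nu_1}(z_1)+\mu_1[0,z_i]+4m_i,\qquad b_{\nu_1}(z_1)\le v_{\mu_1}(z_i)\le\mu_1[0,z_i]+5m_i .
\]
Hence
\begin{equation}\label{eq:fin1}
r_i(z_1)\le10m_i+2\mu_1[0,z_i].
\end{equation}
For $A\ge1$ we have $s(A)=1-s(1/A)\ge A^{-2q}/2$, so that
\begin{equation}\label{eq:fin2}
\mu_1(z_i/A,Az_i]\le\mu_i[0,Az_i]+\nu_i(z_i/A,\infty)\le8A^{4q}m_i .
\end{equation}
By \eqref{eq:T}, there is $A=A(\T)$ with $\mu_1[0,z_i]\le\mu_1(z_i,Az_i]$. Thus $\Pi\le10+16A^{4q}$.

\emph{Rigid families.} If $\T$ is rigid, explanations with the same sum coincide, so $\Pi=1$.

\emph{Non-rigid families.} Let $\mu\ne\mu'$ in $\T$ have a finite difference. Let $\nu_0$ be Lebesgue measure on $[1,2]$, and for $\xi>0$ put
\[
\nu=(\mu'-\mu)_++\xi\nu_0,\qquad\nu'=(\mu-\mu')_++\xi\nu_0 .
\]
Then $\mu+\nu=\mu'+\nu'$, and the two risk curves differ by $2(p_\mu-p_{\mu'})$ plus a constant. Both curves are at least $\xi$ at $u=0$, and at most $C+\xi/4$ at $u=2$. For large $\xi$ their minimisers therefore lie in $(0,\infty)$.

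A common minimiser is a critical point of $p_\mu-p_{\mu'}$. This function is analytic on $(0,\infty)$ and tends to zero at zero. By uniqueness of the Stieltjes transform it does not vanish identically, so it has at most countably many critical points. Since $b_{\nu_0}'<0$, each of them is a critical point of $v_\mu+b_\nu$ for at most one $\xi$. So for some large $\xi$ there is no common minimiser. By compactness of $[0,\infty]$, the infimum in \eqref{eq:Pi} then exceeds one. \qed

\subsection{Limits of Risk Curves}

Energy of the mean may escape to frequency zero or infinity, so we enlarge the set of bias curves. Let $\mathcal B$ consist of the functions
\begin{equation}\label{eq:B}
b(u)=\int_{[0,\infty]}\Big(\frac{1+x^{2q}}{u^{2q}+x^{2q}}\Big)^2\beta(dx),
\end{equation}
with $\beta$ a finite measure. Equivalently, $b(u)=au^{-4q}+b_\nu(u)+c$, where $a,c\ge0$ and $\nu=(1-s)^{-2}\beta$ on $(0,\infty)$. The set $\mathcal B$ is invariant under dilations and positive multiples. Approximating $\beta$ weakly shows that every $b\in\mathcal B$ is a pointwise limit of curves $b_\nu$ with $\nu$ finite, non-zero and without atoms.

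A \emph{limit pair} is an element $(\mu,b)$ of $\T\times\mathcal B$. Its risk $r=v_\mu+b$ is a continuous map from $[0,\infty]$ to $[0,\infty]$, and $p_\mu(0)=v_\mu(0)=0$. Two limit pairs \emph{match} if their functions $r-2p_\mu$ differ by a constant.

Suppose that non-decreasing functions $v^{(j)}\ge0$ and non-increasing functions $b^{(j)}\ge0$ converge pointwise on $(0,\infty)$ to $v_\mu$ and $b$. The convergence is then locally uniform, and $r^{(j)}=v^{(j)}+b^{(j)}$ satisfies
\begin{equation}\label{eq:gamma}
\liminf_jr^{(j)}(u_j)\ge r(u)\quad\text{if }u_j\to u\in[0,\infty],\qquad\inf r^{(j)}\to\min r .
\end{equation}
For $u=0$, bound $r^{(j)}(u_j)$ below by $b^{(j)}$ at a small fixed point. For $u=\infty$, bound it by $v^{(j)}$ at a large fixed point. The second statement follows from the first and from pointwise convergence.

\begin{lemma}\label{lem:game}
For any family of matching limit pairs there is $u^*\in[0,\infty)$ such that $r(u^*)\le\Pi\min r$ for all its members.
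\end{lemma}

\begin{proof}
The sets $\{r\le\Pi\min r\}$ are compact subsets of $[0,\infty)$. It is therefore enough to treat finitely many pairs $(\mu_i,b_i)$, with $b_i=a_iu^{-4q}+b_{\nu_i}+c_i$. Put $\tau=u^{2q}$. Then
\[
-\frac12\frac{\partial}{\partial\tau}(r_i-2p_{\mu_i})=\frac{a_i}{\tau^3}+\int\frac{x^{4q}}{(\tau+x^{2q})^3}\,(\mu_i+\nu_i)(dx),
\]
and this does not depend on $i$. The transform with kernel $(\tau+y)^{-3}=\frac12\int_0^\infty\zeta^2e^{-\zeta(\tau+y)}d\zeta$ is injective, by uniqueness of Laplace transforms. So neither $a_i$ nor $\mu_i+\nu_i$ depends on $i$.

Let $\bar\mu=\max_i\mu_i$. The measure $\bar\mu-\mu_i$ has no atoms. It is finite, because it is Radon on $[0,\infty)$ and is bounded by $\nu_i$, which is finite on $[1,\infty)$. Moreover
\[
b_i=b_{\bar\mu-\mu_i}+b_0+c_i
\]
for one common $b_0\in\mathcal B$. Choose finite non-zero measures $\nu^{(j)}$ without atoms such that $b_{\nu^{(j)}}\to b_0$. For each $j$, the explanations $(\mu_i,\bar\mu-\mu_i+\nu^{(j)})$ have a common sum. So there is $u_j$ at which all their risk ratios are at most $\Pi+1/j$. Let $u^*$ be a limit point of $u_j$. By \eqref{eq:gamma}, $r_i(u^*)-c_i\le\Pi\min(r_i-c_i)$ for all $i$. The claim follows from $\Pi\ge1$ and $c_i\ge0$.
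\end{proof}

\subsection{Proof of Lemma~\ref{lem:rule} and Theorem~\ref{thm:main}(i)}

Suppose that Lemma~\ref{lem:rule} fails. Then there is a sequence $\delta\to0$ and, for each $\delta$, a sample size and a vector $\bm Y$ for which no rational $k\in J_n$ works. All limits below are taken along this sequence, and we pass to subsequences freely.

Define the \emph{scale} $z$ of a plausible candidate by $v(z)=m$. Since $v(uk)\le u^{4q}v(k)$ for $u\ge1$, (P1) implies
\[
[\delta^{1/(4q)}z,\ \delta^{-1/(4q)}z]\subset J_n .
\]

\emph{Step 1: compactness.} Take plausible candidates and points $w\in J_n$ with $w\ge z$. We claim that the functions $u\mapsto(p,v,b)(uw)/v(w)$ converge, along a subsequence, to the curves of a limit pair. By \eqref{eq:T}, the set $\{\mu\in\T:1/2\le v_\mu(1)\le2\}$ is vaguely compact, and $p_\mu(u)$ and $v_\mu(u)$ are continuous on it. With (P2) this settles $p$ and $v$. The function $b(uw)/v(w)$ has the form \eqref{eq:B}, and its measure $\beta$ has mass $b(w)/v(w)\le1$ by \eqref{eq:scale}. Weak compactness on $[0,\infty]$ settles $b$.

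\emph{Step 2: the choice of $k$.} Let candidate 1 be plausible, with a scale $z_1$ that is at most twice the scale of any plausible candidate. By Step 1, its curves at scale $z_1$, divided by $m_1$, converge to those of a limit pair. Denote the limits by $\bar p_1$ and $\bar r_1$. Let $u^*$ be given by Lemma~\ref{lem:game} for the family of \emph{all} limit pairs that match this one. Choose rational $k\in J_n$ with
\begin{equation}\label{eq:choice}
k/z_1\to u^*,\qquad r_1(k)/m_1\to\bar r_1(u^*)<\infty .
\end{equation}
If $u^*=0$, this is achieved by letting $k/z_1$ tend to zero slowly enough. By assumption there is a plausible candidate 2 with
\begin{equation}\label{eq:bad}
r_2(k)>(\Pi+\eta/2)m_2 .
\end{equation}
By (P3) there is a constant $c_{12}$ such that
\begin{equation}\label{eq:diff}
|(r_2-2p_2)-(r_1-2p_1)-c_{12}|\le\delta(r_1+r_2)\quad\text{on }J_n .
\end{equation}

\emph{Step 3: the two noise levels are comparable.} Let $w=\max(z_1,z_2)$, so that $w\le2z_2$. Apply Step 1 to both candidates at $w$, and divide \eqref{eq:diff} by $\max\{v_1(w),v_2(w)\}$. If $v_1(w)/v_2(w)$ tended to zero or infinity, then $r-2p_\mu$ would be constant for a limit pair. This is impossible, because $r-2p_\mu\le b-p_\mu\to-\infty$ as $u\to\infty$.

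Hence the curves of both candidates at scale $w$, divided by $v_1(w)$, converge to those of two matching limit pairs. Denote the limits by $\tilde p_i$ and $\tilde r_i$. The ratio $c_{12}/v_1(w)$ tends to the constant $(\tilde r_2-2\tilde p_2)-(\tilde r_1-2\tilde p_1)$. By \eqref{eq:gamma}, $m_2/v_1(w)\to\min\tilde r_2$. This limit is positive, since $m_2=v_2(z_2)\ge2^{-4q}v_2(w)$.

\emph{Step 4: comparable scales.} Suppose that $w/z_1$ has a finite limit. Then $v_1(w)/m_1$ has a finite positive limit. So the curves of candidate 2 at scale $z_1$, divided by $m_1$, converge to curves $\bar p_2,\bar r_2$ of a member of the family in Step 2. By monotonicity, $p_i(k)/m_1\to\bar p_i(u^*)$ for $i=1,2$, also when $u^*=0$. Now \eqref{eq:choice} and \eqref{eq:diff} give
\[
\limsup r_2(k)/m_1\le\bar r_2(u^*)\le\Pi\min\bar r_2=\Pi\lim m_2/m_1 .
\]
This contradicts \eqref{eq:bad}.

\emph{Step 5: separated scales.} Suppose that $w/z_1\to\infty$. By monotonicity, $m_1=v_1(z_1)=o\{v_1(w)\}$. By \eqref{eq:scale}, the limiting bias of candidate 1 at scale $w$ is then zero. So $\tilde r_1$ vanishes at $u=0$ and nowhere else. Lemma~\ref{lem:game}, applied to the two limit pairs of Step 3, must therefore return the point $0$. This gives $\tilde r_2(0)\le\Pi\min\tilde r_2$.

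Since $k/w\to0$, the terms $r_1(k)$, $p_1(k)$ and $p_2(k)$ are all $o\{v_1(w)\}$. So \eqref{eq:diff} yields
\[
\limsup\frac{r_2(k)}{v_1(w)}\le\lim\frac{c_{12}}{v_1(w)}=\tilde r_2(0)\le\Pi\lim\frac{m_2}{v_1(w)} .
\]
This again contradicts \eqref{eq:bad}, and Lemma~\ref{lem:rule} is proved.

\medskip
We turn to Theorem~\ref{thm:main}(i). With probability tending to one, the true candidate is $\delta/2$-plausible. Indeed, (P1) follows from \eqref{eq:adm} and Lemma~\ref{lem:key}(i), (P2) from Lemma~\ref{lem:key}(i) by a subsequence argument, and (P3) from Lemma~\ref{lem:key}(iii). On this event, all rational candidates close enough to the true one are $\delta$-plausible. By continuity, $r_n(\hat k)\le(\Pi+\eta/2)m_n$. Lemma~\ref{lem:key}(ii) finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{app:lower}

By \eqref{eq:Pi}, there are explanations $(\mu_i,\nu_i)$, $i\le N$, with a common sum, such that the closed sets
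\[
A_i=\{u\in[0,\infty]:r_i(u)\ge(\Pi-\eta/2)\min r_i\}
\]
cover $[0,\infty]$. Put $k_n=L_n^4$, $h_n=k_n/n$ and $c_n=1/\mu_1[0,\pi/h_n]$. By \eqref{eq:T}, $c_n\le Ch_n^\alpha$. Define
\[
\mu_{i,n}=\mu_i|_{[0,L_n]}+\mu_1|_{(L_n,\pi/h_n]},\qquad\nu_{i,n}=\nu_i|_{[0,L_n]} .
\]
In model $i$, the noise is Gaussian with spectral measure $F(B)=c_n\mu_{i,n}(B/h_n)$. The mean is an independent centred Gaussian process with
\[
\EE\{f(t)f(t')\}=c_n\int\cos\{k_nx(t-t')\}\,\nu_{i,n}(dx).
\]
Since $\mu_{i,n}+\nu_{i,n}$ does not depend on $i$, the law of $\bm Y$ is the same in all $N$ models.

\emph{The noise lies in $\N(\T)$.} The measure $|\mu_i-\mu_1|$ is finite. So $\mu_{i,n}[0,x]/\mu_i[0,x]\to1$ uniformly in $0<x\le\pi/h_n$. This gives (A3), and it shows that the variance tends to one. It also shows that every scaling limit is a limit of normalised dilations of $\mu_i$, and hence belongs to $\T$. Condition (A2) follows from \eqref{eq:T}: for $x\le L_n$ use $\mu_{i,n}=\mu_i$, and for $x>L_n$ use $\mu_{i,n}\le\mu_i+\mu_1$ and $\mu_1[0,x]\sim\mu_i[0,x]$.

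\emph{The risk curves converge.} By Lemma~\ref{lem:trace}(ii), $v_n(uk_n)/c_n\to v_{\mu_i}(u)$. The same lemma, applied to the covariance matrix $\bm\Gamma$ of $\bm f$, gives $\EE\{b_n(uk_n)\}/c_n\to b_{\nu_i}(u)$. As $\nu_i$ is finite and has no atoms, \eqref{eq:sieve} gives $\|\bm\Gamma\|/n=o(c_n)$. Hence
\[
\var\{b_n(uk_n)\}\le2n^{-2}\|\bm\Gamma\|\tr\bm\Gamma=o(c_n^2).
\]
Furthermore, $\EE\|f^{(j)}\|_2^2\le Cc_nL_n^{10j}\to0$ for each $j\ge0$.

By a diagonal argument there are sets $G_n$ of mean functions, with probability tending to one, that have the following property. For any $f_n\in G_n$, all Sobolev norms tend to zero, and $b_n(uk_n)/c_n\to b_{\nu_i}(u)$ for all rational $u>0$. By monotonicity this extends to all $u>0$. For such $f_n$, \eqref{eq:gamma} gives
\begin{equation}\label{eq:low}
m_n/c_n\to\min r_i>0,\qquad\liminf_n\ \inf_{u\in A_i\cap(0,\infty)}r_n(uk_n)/m_n\ge\Pi-\eta/2 .
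\end{equation}
Since $V(h_n)\asymp c_n$, these means are admissible by \eqref{eq:rev}.

\emph{Conclusion.} The law of $\hat k$ is the same in all models. So for some $i$ and infinitely many $n$, we have $\PP(\hat k/k_n\in A_i)\ge1/N$ in model $i$. For large such $n$, pick $f_n\in G_n$ for which the conditional probability of this event is at least $1/(2N)$. For the other $n$, pick any $f_n\in G_n$. The claim follows from \eqref{eq:low} and Lemma~\ref{lem:key}(ii). \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Fix $\mu\in\T$, taking Lebesgue measure if it is available. Define $k_n$, $h_n$, $c_n$ and the noise as in \ref{app:lower}, with $N=1$ and $\mu_1=\mu$. Call its spectral measure $F_n$, and let $V$ refer to $F_n$. For $\gamma>0$ let
\[
g_\gamma(x)=\min\{3,\max(1,x^{-\gamma})\},\qquad\nu_\gamma=(g_\gamma-1)\mu .
\]
Then $\nu_\gamma$ is supported on $[0,1]$ and equals $2\mu$ near zero. As $u\to0$, the curve $r=v_\mu+b_{\nu_\gamma}$ satisfies
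\[
r(u)-r(0)\le p_\mu(u)-p_{\nu_\gamma}(u)\le-p_\mu(u)+O(u^{2q}).
\]
This is negative for small $u$, because $p_\mu(u)\ge cu^{2-\alpha}$ by \eqref{eq:T}. So $r/\min r$ is bounded away from one on a neighbourhood of zero.

Let $f_n^0(t)=a_n\cos(L_n^2t)$, with $a_n^2=V(L_n^2/n)=o(c_n)$. Add $f_n^0$ to the random mean of \ref{app:lower} built from $\nu_\gamma$. This does not change the limit of the bias curves. For a selector as in the theorem, the argument of \ref{app:lower} therefore forces $\PP(\hat k\le L_n^3)\to0$, for each fixed $\gamma$.

The same law of $\bm Y$ arises from the mean $f_n^0$ and Gaussian noise with spectral measure $g_\gamma(\omega/h_n)F_n(d\omega)$. If $\gamma=\gamma_n\to0$ slowly enough, we still have $\PP(\hat k\le L_n^3)\to0$. The resulting noise belongs to $\N(\T)$. Indeed, $1\le g_\gamma\le3$, and $g_{\gamma_n}(xy)/g_{\gamma_n}(y)\to1$ uniformly in $y>0$ and locally uniformly in $x>0$.

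Under this noise, $m_n\le r_n(L_n)=O(a_n^2)$. Apply Lemma~\ref{lem:trace}(i) to the point mass $a_n^2$ at frequency $L_n^2/n$, whose covariance matrix dominates $\bm f^0(\bm f^0)^T$. It gives $\|\bm S_k\bm f^0\|_n^2=o(a_n^2)$ for $k=L_n^{3/2}$. Hence
\[
m_n\ge\min\{b_n(L_n^{3/2}),v_n(L_n^{3/2})\}\ge cV(L_n^{3/2}/n),
\]
and $f_n^0$ is admissible by \eqref{eq:rev}. Finally, $r_n(k)\ge cV(L_n^3/n)\gg a_n^2$ for all $k>L_n^3$. Lemma~\ref{lem:key}(ii) gives $\ell_n(\hat k)/m_n\to\infty$ in probability. \qed

\subsection{Proofs for the Examples}

\begin{proof}[Proof of Proposition~\ref{prop:pow}]
For $\mu=cx^{a-1}dx$ we have $p_\mu(u)=u^ap_\mu(1)$. The identity $v=\partial_\lambda(\lambda p)$ gives $2p_\mu-v_\mu=\{1+a/(2q)\}p_\mu$. Put $c_a=(2^a-1)\{1+a/(2q)\}$. By Lemma~\ref{lem:key}(i) and (iii), there are $a=a_n(k)\in[a_0,2-a_0]$ such that, for $j=0,1$ and uniformly in the search range,
\[
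D(2^jUk)=c_a(2^jU)^ap_n(k)+b_n(2^jUk)-b_n(2^{j+1}Uk)+o_P\{r_n(k)\}.
\]
So with probability tending to one, $|D(2^jUk)-c_a(2^jU)^ap_n(k)|\le2r_n(k)$ for all such $k$.

Let $\xi=r_n(k)/\{U^ap_n(k)\}$. If $\xi\log U$ is below a small constant depending on $q$ and $a_0$, then $|\hat a-a|\le C\xi$, and hence $|\hat p(k)/p_n(k)-1|\le C\xi\log U$. Otherwise $U^ap_n(k)$ and $D(Uk)$ are both at most $Cr_n(k)\log U$. In either case,
\[
|\hat p(k)-p_n(k)|\le CU^{-a_0}(\log U)\,r_n(k).
\]
By Lemma~\ref{lem:key}(iii), the criterion equals $Z_n+r_n(k)$ up to an error of this order. By \eqref{eq:adm}, the infimum of $r_n$ over the search range is $\{1+o(1)\}m_n$. Now apply Lemma~\ref{lem:key}(ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Let two members of $\T_{\rm mix}$, with mixing measures $H$ and $H'$, have a finite difference. Then $g(y)=\int e^{-2dy}(H-H')(\mathrm{d}d)$ satisfies $\int_0^\infty|g(y)|e^ydy<\infty$. Its Laplace transform is therefore analytic for $\operatorname{Re}\zeta>-1$. For $\operatorname{Re}\zeta>2d_0$ the transform equals
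\[
\int\frac{(H-H')(\mathrm{d}d)}{\zeta+2d}.
\]
This function is analytic off $[-2d_0,2d_0]$ and vanishes at infinity. As $2d_0<1$, it extends to an entire function, which is zero by Liouville's theorem. All moments of $H-H'$ then vanish, so $H=H'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:K}]
In \eqref{eq:fin1} take $A=K^{1/(4q+1)}$ and split $[0,z_i]$ at $z_i/A$. The density bound and \eqref{eq:fin2} give
\[
\mu_1[0,z_i]\le\frac KA\,\mu_1(z_i,2z_i]+\mu_1(z_i/A,z_i]\le C(K/A+A^{4q})m_i .
\]
This proves the upper bound.

For the lower bound, let $\mu$ be Lebesgue measure and $\nu=(K-1)\mu|_{[0,1]}$. The limit pairs $(\mu+\nu,0)$ and $(\mu,b_\nu)$ match. The first one forces $u^*=0$ in Lemma~\ref{lem:game}. Since $v_\mu(u)+b_\nu(u)\le Cu+Ku^{-4q}$, the second gives $K-1\le C\,\Pi(\T_K)K^{1/(4q+1)}$. Together with $\Pi(\T_K)\ge1$, this proves the claim.
\end{proof}

\begin{thebibliography}{99}\small
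\bibitem{Altman} N. S. Altman, Kernel smoothing of data with correlated errors, J. Amer. Statist. Assoc. 85 (1990) 749--759.
\bibitem{Bak} A. B. Bakushinskii, Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion, USSR Comput. Math. Math. Phys. 24 (1984) 181--182.
\bibitem{BR} F. Bauer, M. Rei\ss, Regularization independent of the noise level: an analysis of quasi-optimality, Inverse Problems 24 (2008) 055009.
\bibitem{BF} J. Beran, Y. Feng, Iterative plug-in algorithms for SEMIFAR models: definition, convergence, and asymptotic properties, J. Comput. Graph. Statist. 11 (2002) 690--713.
\bibitem{BGT} N. H. Bingham, C. M. Goldie, J. L. Teugels, Regular Variation, Cambridge University Press, 1987.
\bibitem{BM} L. Birg\'e, P. Massart, Minimal penalties for Gaussian model selection, Probab. Theory Related Fields 138 (2007) 33--73.
\bibitem{CDM} E. Caron, J. Dedecker, B. Michel, Gaussian linear model selection in a dependent context, arXiv:2005.01058.
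\bibitem{Chiu} S.-T. Chiu, Bandwidth selection for kernel estimate with correlated noise, Statist. Probab. Lett. 8 (1989) 347--354.
\bibitem{CM} C.-K. Chu, J. S. Marron, Comparison of two bandwidth selectors with dependent errors, Ann. Statist. 19 (1991) 1906--1918.
\bibitem{DB} K. De Brabanter, F. Cao, I. Gijbels, J. Opsomer, Local polynomial regression with correlated errors in random design and unknown correlation structure, Biometrika 105 (2018) 681--690.
\bibitem{EM} Y. C. Eldar, N. Merhav, Minimax MSE-ratio estimation with signal covariance uncertainties, IEEE Trans. Signal Process. 53 (2005) 1335--1347.
\bibitem{HLP} P. Hall, S. N. Lahiri, J. Polzehl, On bandwidth choice in nonparametric regression with both short- and long-range dependent errors, Ann. Statist. 23 (1995) 1921--1936.
\bibitem{Hart} J. D. Hart, Kernel regression estimation with time series errors, J. R. Stat. Soc. B 53 (1991) 173--187.
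\bibitem{HGK} E. Herrmann, T. Gasser, A. Kneip, Choice of bandwidth for kernel regression when residuals are correlated, Biometrika 79 (1992) 783--795.
\bibitem{HLS} C. Hurvich, G. Lang, P. Soulier, Estimation of long memory in the presence of a smooth nonparametric trend, J. Amer. Statist. Assoc. 100 (2005) 853--871.
\bibitem{KK} K. Klockmann, T. Krivobokova, Efficient nonparametric estimation of Toeplitz covariance matrices, arXiv:2303.10018.
\bibitem{KSRK} T. Krivobokova, P. Serra, F. Rosales, K. Klockmann, Joint non-parametric estimation of mean and auto-covariances for Gaussian processes, arXiv:1812.06948.
\bibitem{Li} K.-C. Li, Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing, Ann. Statist. 14 (1986) 1101--1112.
\bibitem{M07} U. K. M\"uller, A theory of robust long-run variance estimation, J. Econometrics 141 (2007) 1331--1352.
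\bibitem{M11} U. K. M\"uller, Efficient tests under a weak convergence assumption, Econometrica 79 (2011) 395--435.
\bibitem{OWY} J. Opsomer, Y. Wang, Y. Yang, Nonparametric regression with correlated errors, Statist. Sci. 16 (2001) 134--153.
\bibitem{Preiss} D. Preiss, Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities, Ann. of Math. 125 (1987) 537--643.
\bibitem{Schoenberg} I. J. Schoenberg, Cardinal Spline Interpolation, SIAM, 1973.
\bibitem{Wang} Y. Wang, Smoothing spline models with correlated random errors, J. Amer. Statist. Assoc. 93 (1998) 341--348.
\end{thebibliography}

\end{document}
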